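\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hth}{\hat{\theta}}

\title{Randomized plug-in stopping rules exactly reproduce every sequential procedure in a smooth or lattice regular exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A plug-in rule stops sampling once the sample size reaches a function of the maximum likelihood estimator. Given a regular exponential family that is smooth or lattice, such as the gamma family, we show that these rules are universal if one random number may be drawn before sampling. For every almost surely finite stopping time $N$ and every $\varepsilon>0$, we construct such a rule $N^*$ from which any terminal decision of $N$ can be generated with exactly the same distribution under every parameter value. Its cost satisfies
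\[
\E_\theta N^*\le(1+\varepsilon)\E_\theta N+C\,\E_\theta|N-\E_\theta N|+B(\theta),
\]
where $C$ depends only on $\varepsilon$ and the dimension, and $B$ is locally bounded and does not depend on $N$. Moreover, the classical rule for a given locally bounded sample size function, with a pilot size and a random multiplier of mean at most $1+\varepsilon$, reproduces all procedures whose relative overrun of that function is uniformly small in mean square. In smooth one-parameter families, neither the middle term nor the random number can be removed. As an illustration, a rule of this form supports exactly unbiased estimators of the gamma mean, variance, rate and survival probability whose variances never exceed prescribed bounds.
\end{abstract}

\section{Introduction}

Much of sequential estimation rests on one recipe. One computes the sample size $n^*(\theta)$ that would deliver the desired accuracy if the parameter $\theta$ were known, and stops at the first $n\ge m$ with $n\ge n^*(\hth_n)$. The recipe goes back to Anscombe (1953), Robbins (1959) and Chow and Robbins (1965), and its second-order theory to Woodroofe (1977). Hu, Alanazi and Wang (2023) applied it to a general function $g(\beta)$ of the scale of a gamma population with known shape $\alpha$. Their goal was an estimator with variance at most $b$, and they took $n^*(\beta)=\{\beta g'(\beta)\}^2/(\alpha b)$.

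The guarantees obtained in this way are usually approximate, and Section \ref{S:surv} shows that the approximation can fail for one of their examples. Exact guarantees have mostly come from designs built for a single purpose, such as the two-stage procedures of Stein (1945) and Birnbaum and Healy (1960), or from special independence properties, as in Simons (1968). Since one form of stopping rule is proposed for all functions $g$, it is natural to ask what is given up by using it. Is there anything that another sampling scheme can achieve, and that a plug-in rule of about the same cost cannot?

Earlier answers fix a loss function. Schwarz (1962) and Bickel and Yahav (1967) found the asymptotic form of Bayes stopping rules. Vardi (1979), Woodroofe (1985) and Tahir (1994) proved asymptotic optimality results for sequential point estimation with a sampling cost. Narayanan et al.\ (2024) obtained instance optimality, up to constant or logarithmic factors, in several specified nonparametric problems. In a parallel direction, Bahadur (1954) reduced sequential procedures by sufficiency without reference to a loss, but this leaves the stopping probability an arbitrary function of the time and the sufficient statistic. Greenshtein (1996) and Greenshtein and Torgersen (1997) studied the comparison of sequential experiments in the sense of Blackwell (1953), and Li and Liu (2026) ranked different sources of observations under sequential sampling. We know of no earlier result that compares plug-in rules with arbitrary stopping times in Blackwell's sense.

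In this paper we make that comparison in smooth or lattice regular exponential families of any dimension. We allow the plug-in rule to use one random number, drawn in advance. Theorem \ref{T1} shows that every almost surely finite stopping time is then reproduced \emph{exactly} by a plug-in rule. Bias, variance, coverage probability and every risk function are thus preserved at every parameter value. Apart from an additive term that does not depend on the stopping time, the expected sample size grows by at most a constant factor, and by a factor close to one when the original sample size is concentrated. Theorem \ref{T2} shows that one rule, the classical recipe with a random multiplier, does this for all procedures that keep to a given budget $n^*(\theta)$ in a mean square sense. Theorem \ref{T3} shows that both the concentration term and the random number are needed.

Section \ref{S:main} contains the preliminaries, the stopping rule and its properties. Section \ref{S:ill} applies the theory to the bounded variance problems of Hu et al.\ (2023) and to a normal mean. Section \ref{S:conc} closes with the scope and limits of the results.

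\section{Preliminaries, the stopping rule, and properties}\label{S:main}

Let $X_1,X_2,\ldots$ be independent vectors in $\mathbb{R}^d$ with common law $\exp\{\theta\cdot x-\psi(\theta)\}\lambda(dx)$. The family is assumed \emph{regular}: $\lambda$ is not carried by a hyperplane, and $\Theta=\{\psi<\infty\}$ is open and nonempty. We assume throughout that it is of one of two types.
\begin{itemize}
\item \emph{Smooth}: for some $j$ and some $\theta$, the sum $S_j=X_1+\cdots+X_j$ has a bounded Lebesgue density.
\item \emph{Lattice}: $X_1\in\mathbb{Z}^d$, and the differences of its possible values generate $\mathbb{Z}^d$.
\end{itemize}
The canonical statistics of the gamma (shape known or unknown), normal, binomial and Poisson models qualify. We call the family \emph{homogeneous} if a group of affine maps of $\mathbb{R}^d$ permutes its members transitively. The gamma family with known shape is homogeneous, and so is the normal family with unknown mean and variance.

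Write $\mu=\nabla\psi$, $I=\nabla^2\psi$ and $\|h\|_\theta^2=h^\top I(\theta)h$. The maximum likelihood estimator (MLE) $\hth_n=\mu^{-1}(\bar X_n)$ exists when $\bar X_n=S_n/n\in\mu(\Theta)$. Otherwise we put $\|\hth_n-\theta\|_\theta=\infty$.

Let $\F_n$ be generated by $X_1,\ldots,X_n$ and by auxiliary uniform variables independent of the data. A \emph{stopping time} $N\ge1$ refers to this filtration and is required to be finite almost surely under every $\PP_\theta$. A \emph{terminal decision} of $N$ is an $\F_N$-measurable element $D$ of a Polish space. A \emph{plug-in rule} is a stopping time
\begin{equation}\label{plug}
N^*=\inf\{n\ge1:\ \hth_n\text{ exists and }n\ge\nu(\hth_n,U)\},
\end{equation}
where $\nu$ is Borel and $U$ is uniform on $(0,1)$ and independent of the data. It is \emph{nonrandomized} if $\nu$ does not involve $U$.

We say that $N^*$ \emph{reproduces} $N$ if for every terminal decision $D$ of $N$ there is a Markov kernel $Q$, free of $\theta$, such that a draw $D^*$ from $Q(N^*,S_{N^*};\cdot)$ has the same law as $D$ under every $\PP_\theta$.

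We first collect some local facts about the family.

\begin{lemma}\label{L1}
Let $c_0=1/(64d)$. There is a locally bounded function $A:\Theta\to[2,\infty)$, constant if the family is homogeneous, such that the following hold with $A=A(\theta)$.
\begin{enumerate}
\item[(i)] If $\|h\|_\theta\le1/A$, then $\theta+h\in\Theta$ and $I(\theta)/2\le I(\theta+h)\le2I(\theta)$. Under $\PP_{\theta+h}$, every standardized linear function of $X_1$ has fourth moment at most $A$.
\item[(ii)] Let $0<r\le1/A$. If $|I(\theta)^{-1/2}(\bar X_k-\mu(\theta))|<r/4$, then $\|\hth_k-\theta\|_\theta<r$. Also,
\begin{equation}\label{dev}
\PP_\theta(\|\hth_k-\theta\|_\theta\ge r\text{ for some }k\ge n)\le2d\,e^{-c_0nr^2}.
\end{equation}
\item[(iii)] If $\|h\|_\theta\le1/(2A)$ and $E\in\F_k$, then
\begin{equation}\label{cs}
\PP_{\theta+h}(E)^2\le e^{2k\|h\|_\theta^2}\,\PP_\theta(E)\,\PP_{\theta+2h}(E).
\end{equation}
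\item[(iv)] For almost every value $s$ of $S_n$, if $s=n\mu(\theta)$ and $n-k\ge A$, then
\begin{equation}\label{bridge}
\PP(E\mid S_n=s)\le2\{n/(n-k)\}^{d/2}\,\PP_\theta(E)\quad\text{for all }E\in\F_k.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity, (i) holds on each compact set once $A$ is large. It gives
\[
\|h\|_\theta^2/4\le\psi(\theta+h)-\psi(\theta)-h\cdot\mu(\theta)\le\|h\|_\theta^2\qquad(\|h\|_\theta\le1/A).
\]
Put $Z_k=I(\theta)^{-1/2}(\bar X_k-\mu(\theta))$. If $|Z_k|<r/4$, the concave log-likelihood is smaller on the sphere $\|h\|_\theta=r$ than at its center, so its maximum lies inside. Otherwise some signed coordinate $\pm Z_{k,i}$ is at least $t=r/(4\sqrt d)$. Each process $\exp\{k(\pm tZ_{k,i}/2-t^2/4)\}$ is a supermartingale, and Ville's inequality gives \eqref{dev}. Part (iii) is the Cauchy--Schwarz inequality, because $\psi(\theta+2h)-2\psi(\theta+h)+\psi(\theta)\le2\|h\|_\theta^2$.

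For (iv), let $f_{n,\theta}$ be the continuous density of $S_n$ (for large $n$) or its probability function, and let $\phi$ be the standard normal density on $\mathbb{R}^d$. The local limit theorem says that
\begin{equation}\label{llt}
\sup_s\left|\{n^d\det I(\theta)\}^{1/2}f_{n,\theta}(s)-\phi\big(\{nI(\theta)\}^{-1/2}(s-n\mu(\theta))\big)\right|\to0.
\end{equation}
Its Fourier proof (Feller, 1971, Section XV.5) is uniform over compact sets of $\theta$, for two reasons. First, the characteristic function $\varphi_\theta$ depends continuously on $\theta$ in the supremum norm. Hence $|\varphi_\theta|$ is uniformly below one away from the origin (of the torus, in the lattice case). Second, in the smooth case, if $f_{j,\theta_0}$ is bounded and $a>1$ is close to one, then $\int f_{j,\theta}^a\le C\int e^{a(\theta-\theta_0)\cdot s}f_{j,\theta_0}(s)\,ds$ is bounded on the compact set. The Hausdorff--Young inequality then bounds the integral of a fixed power of $|\varphi_\theta|$.

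Enlarge $A$ so that the supremum in \eqref{llt} is at most $\phi(0)/3$ for $n\ge A$. The conditional law of $(X_1,\ldots,X_k)$ given $S_n=s$ has density $f_{n-k,\theta}(s-S_k)/f_{n,\theta}(s)$ with respect to $\PP_\theta$. The measure so defined is identical for all $\theta$, so we may choose $\theta$ with $s=n\mu(\theta)$. This proves \eqref{bridge}. All requirements on $A$ are affinely invariant, which gives the claim for homogeneous families.
\end{proof}

Next we give a criterion for reproduction. It is a space-time instance of the idea behind Rost's (1971) description of stopping distributions. By sufficiency, conditional probabilities of events in $\F_n$ given $S_n$ do not depend on $\theta$.

\begin{lemma}\label{L2}
If two stopping times satisfy
\begin{equation}\label{pot}
\PP(N>n\mid S_n)\le\PP(N^*>n\mid S_n)\quad\text{a.s. for every }n\ge1,
\end{equation}
then $N^*$ reproduces $N$.
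\end{lemma}

\begin{proof}
Denote the two sides of \eqref{pot} by $p_n$ and $p_n^*$. We extend $N$ to a time $\tau\ge N$. At time $n$, on the event $\{N\le n\le\tau\}$, toss a new coin and continue with probability
\[
\frac{p_n^*-p_n}{\PP(N^*\ge n\mid S_n)-p_n}\in[0,1],
\]
where $0/0=0$. We claim that $\PP(\tau>n\mid S_n)=p_n^*$. This is clear for $n=0$. If it holds for $n-1$, then $\PP(\tau\ge n\mid S_n)=\PP(N^*\ge n\mid S_n)$, since $X_n$ is independent of $\F_{n-1}$. The denominator above is therefore $\PP(N\le n\le\tau\mid S_n)$. Hence $\PP(N\le n<\tau\mid S_n)=p_n^*-p_n$, and the claim follows.

Thus $(\tau,S_\tau)$ and $(N^*,S_{N^*})$ have the same law under every $\PP_\theta$. A terminal decision $D$ of $N$ is $\F_\tau$-measurable, and all likelihood ratios on $\F_\tau$ are functions of $(\tau,S_\tau)$. The conditional law of $D$ given $(\tau,S_\tau)$ is therefore free of $\theta$, and it is the required kernel.
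\end{proof}

Now fix an arbitrary stopping time $N$. Its tail probability can vary with $\theta$ by very large factors, so we smooth it. With new independent uniform variables $V_1,V_2$, define the stopping time $\tilde N=\lceil\max(NV_1^{-1/2},V_2^{-2/3})\rceil\ge N$. For integers $k\ge1$, put $M_k(\theta)=\E_\theta(N\wedge k)^2$ and
\[
G_k(\theta)=\PP_\theta(\tilde N>k)=k^{-3/2}+(1-k^{-3/2})M_k(\theta)/k^2.
\]
Then $G_k(\theta)$ decreases to zero as $k\to\infty$, and
\begin{equation}\label{G}
\max\Big(k^{-3/2},\frac{M_k}{k^2}\Big)\le G_k\le k^{-3/2}+\frac{M_k}{k^2},\qquad G_j\le2(k/j)^2G_k\quad(j\le k).
\end{equation}

\begin{lemma}\label{L3}
There is an absolute constant $c_1$ such that, for $k\ge A(\theta)^4$ and $\|h\|_\theta\le1/A(\theta)$,
\[
|\log G_k(\theta+h)-\log G_k(\theta)|\le c_1\sqrt k\,\|h\|_\theta.
\]
\end{lemma}

\begin{proof}
Let $h\ne0$, $y=\theta+th$ with $0\le t\le1$, $T=N\wedge k$, and $Z=h\cdot(S_T-T\mu(y))/\|h\|_y$. Then $dM_k(y)/dt=\|h\|_y\E_y[T^2Z]$. Rosenthal's inequality (Burkholder, 1973) bounds the fourth moment of a martingale by an absolute multiple of the second moment of its predictable variation plus the sum of the fourth moments of its increments. With $A=A(\theta)$, it gives
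\[
\E_yZ^4\le C(\E_yT^2+A\E_yT)\le2C(M_k(y)+A^2)\le2C(M_k(y)+\sqrt k).
\]
By H\"older's inequality and \eqref{G},
\[
|\E_y[T^2Z]|\le\sqrt k\,M_k(y)^{3/4}(\E_yZ^4)^{1/4}\le C'\sqrt k\,k^2G_k(y).
\]
Hence $|d\log G_k(y)/dt|\le C'\sqrt{2k}\,\|h\|_\theta$. Integrate over $t$.
\end{proof}

By the law of the iterated logarithm, $\sqrt k\|\hth_k-\theta\|_\theta$ is unbounded, so Lemma \ref{L3} alone does not control $G_k(\hth_k)$ along a sample path. The next lemma does, and it is the main step. A large excursion can do harm only on time scales where $\tilde N$ has an appreciable chance of stopping, and few such scales matter. Counting scales by a change of measure is familiar from lower bounds of Farrell's (1964) type; see Chen and Li (2015). Put $R=2^{1+d/2}$.

\begin{lemma}\label{L4}
There are an integer $L\ge1$ and a number $\gamma_0\in(0,1)$, depending only on $d$, such that for all $\theta$ and $n$, with $\PP_\theta$-probability at least $1-1/(6R)$,
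\[
\hth_k\text{ exists and }G_k(\hth_k)\ge\gamma_0G_n(\theta)\quad\text{whenever }32LA(\theta)^8\le k\le n.
\]
\end{lemma}

\begin{proof}
Write $A=A(\theta)$, $\|\cdot\|=\|\cdot\|_\theta$, $J=\lfloor\log_2n\rfloor$ and $\ell_j=-\log G_{2^j}(\theta)$. By \eqref{G}, $0\le\ell_{j+1}-\ell_j\le3$.

\emph{Step 1: two deterministic bounds.} Let $i\ge0$ and $j$ be integers with $2^{j-2i}\ge A^4$, and let $2^{j/2}\|h\|\le2^i$. Then $\|h\|\le1/(2A)$, and Lemma \ref{L3} gives
\begin{equation}\label{b1}
G_{2^j}(\theta+h)\ge\exp(-c_12^i)\,G_{2^j}(\theta).
\end{equation}
With $c_2=4c_1+4$, we also have
\begin{equation}\label{b2}
G_{2^j}(\theta+h)\ge\tfrac12e^{-c_1}G_{2^j}(\theta)\quad\text{if }\ \ell_j-\ell_{j-2i}\le\exp(-c_24^i).
\end{equation}
To see this, put $a=2^{j-2i}$ and $E=\{a<\tilde N\le2^j\}$. As $\sqrt a\|h\|\le1$, Lemma \ref{L3} yields $G_a(\theta+h)\ge e^{-c_1}G_a(\theta)$ and $\PP_{\theta+2h}(E)\le G_a(\theta+2h)\le e^{2c_1}G_a(\theta)$. Further, $\PP_\theta(E)\le(\ell_j-\ell_{j-2i})G_a(\theta)$. By \eqref{cs},
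\[
\PP_{\theta+h}(E)\le\exp(4^i+c_1-c_24^i/2)\,G_a(\theta)\le\tfrac12e^{-c_1}G_a(\theta).
\]
Since $G_{2^j}(\theta+h)=G_a(\theta+h)-\PP_{\theta+h}(E)$ and $G_a\ge G_{2^j}$, we obtain \eqref{b2}.

\emph{Step 2: counting scales.} Call a pair $(j,i)$ with $i\ge1$, $j\le J$ and $2^{j-2i}\ge A^4$ \emph{bad} if
\[
\ell_j-\ell_{j-2i}>\exp(-c_24^i)\quad\text{and}\quad\ell_J-\ell_j<c_12^i.
\]
Fix $i$, and let $j_1$ be the smallest $j$ for which $(j,i)$ is bad. The intervals $[j-2i,j]$ cover each unit step at most $2i$ times, so
\[
\sum_{j:\,(j,i)\text{ bad}}(\ell_j-\ell_{j-2i})\le2i(\ell_J-\ell_{j_1-2i})\le2i(c_12^i+6i).
\]
Hence there are at most $\exp(c_34^i)$ such $j$, with $c_3$ absolute.

\emph{Step 3: an exceptional event.} Exclude the paths on which either of the following occurs:
\begin{enumerate}
\item[(a)] $2^{j/2}\|\hth_k-\theta\|\ge2^{i-1}$ for some bad pair $(j,i)$ and some $k\ge L2^j$;
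\item[(b)] $2^{j/2}\|\hth_k-\theta\|\ge2^{j/4}$ for some $j$ with $2^j\ge16A^8$ and some $k\ge L2^j$.
\end{enumerate}
All radii involved are at most $1/A$. By \eqref{dev}, the excluded probability is at most
\[
2d\sum_{i\ge1}\exp(c_34^i-c_0L4^{i-1})+2d\sum_{j\ge0}\exp(-c_0L2^{j/2}).
\]
Choose $L$ so that this is at most $1/(6R)$.

\emph{Step 4: the remaining paths.} Let $32LA^8\le k\le n$, and choose $j$ with $L2^j\le k<L2^{j+1}$. Then $2^j\ge16A^8$ and $j\le J$. As (b) fails, $h=\hth_k-\theta$ exists. Let $i\ge0$ be the least integer with $2^{j/2}\|h\|<2^i$. Then $2^i\le2^{1+j/4}$, so $2^{j-2i}\ge A^4$.

If $i=0$, apply \eqref{b1}. If $i\ge1$, then $(j,i)$ is not bad, because (a) fails. So either \eqref{b2} applies, or $\ell_J-\ell_j\ge c_12^i$ and \eqref{b1} gives $G_{2^j}(\hth_k)\ge G_{2^J}(\theta)$. In all cases $G_{2^j}(\hth_k)\ge\frac12e^{-c_1}G_n(\theta)$. Finally $G_k\ge G_{2^j}/(8L^2)$ by \eqref{G}, so $\gamma_0=e^{-c_1}/(16L^2)$ works.
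\end{proof}

We need this bound conditionally on $S_n$, together with a pilot size that rules out very early stopping.

\begin{lemma}\label{L5}
There is $\gamma\in(0,1)$, depending only on $d$, with the following property. For each $\delta\in(0,1/2)$ there is a locally bounded Borel function $m\ge A^4/\delta$, depending only on the family and $\delta$, and constant if the family is homogeneous, such that for almost every value $s$ of $S_n$, if $s=n\mu(\theta)$ and $n\ge m(\theta)$, then
\[
\PP\big(G_k(\hth_k)\ge\gamma G_n(\theta)\text{ for all }k\le n\text{ with }k\ge m(\hth_k)\ \big|\ S_n=s\big)\ge\tfrac12.
\]
Here $k\ge m(\hth_k)$ includes the requirement that $\hth_k$ exists.
\end{lemma}

\begin{proof}
Put $t=\sqrt{3Rd}$ and $m_1=64Lt^2A^8/\delta$. We first find $m\ge m_1$ such that
\begin{equation}\label{pilot}
\PP_\theta\big(k\ge m(\hth_k)\text{ for some }k<m_1(\theta)\big)\le1/(6R)\quad\text{for all }\theta.
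\end{equation}
In a homogeneous family, take $m=m_1$. In general, exhaust $\Theta$ by compact sets $\Theta_j\subset\operatorname{int}\Theta_{j+1}$, $j\ge1$. The divergence $\KL(y,\theta)=\psi(\theta)-\psi(y)-(\theta-y)\cdot\mu(y)$ is convex in $\theta$ and vanishes only at $\theta=y$. Hence it is at least some $2a_j>0$ for $y\in\Theta_j$ and $\theta\notin\Theta_{j+1}$. Choose a finite set $F_j$ such that each $y\in\Theta_j$ has $\KL(y,\theta')\le a_j$ for some $\theta'\in F_j$. Choose $n_j\ge\sup_{\Theta_{j+1}}m_1$ with $|F_j|e^{-n_ja_j}\le2^{-j}/(6R)$, and set $m=n_j$ on $\Theta_j\setminus\Theta_{j-1}$, where $\Theta_0=\emptyset$.

If $\hth_k\in\Theta_j$ and $n_j\le k<m_1(\theta)$, then $\theta\notin\Theta_{j+1}$. For some $\theta'\in F_j$, the likelihood ratio of $\theta'$ to $\theta$ at time $k$ is then
\[
\exp\big[k\{\KL(\hth_k,\theta)-\KL(\hth_k,\theta')\}\big]\ge e^{n_ja_j}.
\]
Ville's inequality and a union bound give \eqref{pilot}.

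Now condition on $S_n=s$. By \eqref{bridge}, an event in $\F_{\lfloor n/2\rfloor}$ has conditional probability at most $R$ times its $\PP_\theta$-probability. So \eqref{pilot} and Lemma \ref{L4} give the desired inequality, with constant $\gamma_0$, for all relevant $k\le n/2$, outside conditional probability $1/3$.

For $k>n/2$, note that $S_k-k\mu(\theta)$ is minus the sum of the last $n-k$ centered observations. By exchangeability, \eqref{bridge} and Kolmogorov's inequality,
\[
\PP\Big(\max_{n/2<k\le n}|I(\theta)^{-1/2}(S_k-k\mu(\theta))|\ge t\sqrt n\ \Big|\ S_n=s\Big)\le\frac{Rd}{2t^2}=\frac16.
\]
Outside this event, Lemma \ref{L1}(ii) gives $\|\hth_k-\theta\|_\theta<8t/\sqrt n\le1/A(\theta)$. Lemma \ref{L3} then gives $G_k(\hth_k)\ge e^{-8tc_1}G_n(\theta)$. Take $\gamma=\min(\gamma_0,e^{-8tc_1})$.
\end{proof}

We can now write down the stopping rule. Fix $\delta\in(0,1/2)$, and put $\kappa=36R/\gamma$ and $\eta=\delta^{1+d/2}/4$. Let $q(\theta)=\min\{k:\PP_\theta(N>k)\le\eta\}$ and $\nu_0(\theta)=\max\{m(\theta),q(\theta)/(1-\delta)\}$. The rule $N^*$ is \eqref{plug} with
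\begin{equation}\label{rule}
\nu(\theta,u)=\begin{cases}\nu_0(\theta),&u\ge\delta,\\ \max\big[\nu_0(\theta),\ \min\{k:\kappa G_k(\theta)\le u\}\big],&u<\delta.\end{cases}
\end{equation}
Thus, with probability $1-\delta$, one plugs the MLE into a slightly inflated upper quantile of $N$. The rule depends on $N$ only through the distributions of the integer $N$ under the laws $\PP_\theta$.

For later use, put $\bar m(\theta)=\sup\{m(y):\|y-\theta\|_\theta\le1/(2A(\theta))\}$. Each such $y$ is the midpoint of $\theta$ and a point of the convex set $\Theta$. As $\theta$ ranges over a compact set, these $y$ therefore stay in a compact subset of $\Theta$. So $\bar m$ is locally bounded.

\begin{theorem}\label{T1}
Consider a smooth or lattice regular exponential family, and let $\varepsilon>0$. There are constants $\delta$ and $C$, depending only on $\varepsilon$ and $d$, and a locally bounded function $B$, depending only on $\varepsilon$ and the family, such that the following hold for every stopping time $N$.
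\begin{enumerate}
\item[(a)] The plug-in rule $N^*$ given by \eqref{rule} is almost surely finite and reproduces $N$.
\item[(b)] Whenever $\E_\theta N<\infty$,
\begin{equation}\label{cost}
\E_\theta N^*\le(1+\varepsilon)\E_\theta N+C\,\E_\theta|N-\E_\theta N|+B(\theta).
\end{equation}
\item[(c)] Let $N^\circ\le N^*$ be the nonrandomized plug-in rule given by $\nu_0$. For every terminal decision $D$ of $N$, it has a terminal decision $D^\circ$ with $\PP_\theta(D^\circ\in\cdot)\le(1+\varepsilon)\PP_\theta(D\in\cdot)$ for all $\theta$.
\end{enumerate}
If the family is homogeneous, $B$ is constant.
\end{theorem}

\begin{proof}
Put $H_n=\min\{\delta,\kappa G_n(\hth_n)\}$ if $\hth_n$ exists and $n\ge\nu_0(\hth_n)$, and $H_n=1$ otherwise. This is a function of $S_n$, and $N^*=\inf\{n:U\ge H_n\}$. Given the data, the probability that $N^*>n$ is therefore
\[
Y_n=\min_{k\le n}H_k.
\]

\emph{Sample size.} Fix $\theta$, and let $\Omega_n=\{\|\hth_n-\theta\|_\theta<1/(2A(\theta))\}$. For $n\ge\bar m(\theta)$, Lemma \ref{L3} and \eqref{dev} give $\kappa\E_\theta[G_n(\hth_n);\Omega_n]\le\kappa'G_n(\theta)$, where $\kappa'$ depends only on $d$. For these $n$,
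\begin{equation}\label{three}
\PP_\theta(N^*>n)\le\E_\theta H_n\le\PP_\theta(\Omega_n^c)+\PP_\theta\big(\Omega_n,\ q(\hth_n)>(1-\delta)n\big)+\min\{\delta,\kappa'G_n(\theta)\}.
\end{equation}
By \eqref{dev}, the first terms sum to at most $8dA(\theta)^2/c_0$.

For the second terms, put $\eta_1=\eta^2e^{-2/\delta}$, and let $k$ be the least integer with $\PP_\theta(N>k)\le\eta_1$. By \eqref{cs}, $q(\theta+h)\le k$ whenever $\|h\|_\theta$ is at most both $1/(2A(\theta))$ and $(\delta k)^{-1/2}$. For $n\ge k/(1-\delta)$, the second term is thus at most $2d\exp\{-c_0n/(\delta k)\}$. The second terms sum to at most $k\{(1-\delta)^{-1}+2d\delta/c_0\}$. In particular, all three terms in \eqref{three} tend to zero, so $N^*$ is finite.

Suppose now that $\bar n=\E_\theta N<\infty$, and put $\Delta=\E_\theta|N-\bar n|$. Markov's inequality gives $k\le\bar n+\Delta/\eta_1+1$. For the third terms, use
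\[
G_n(\theta)\le n^{-3/2}+4\bar n^2/n^2+\E_\theta\big[\min(1,N^2/n^2);\,N>2\bar n\big].
\]
Since $\sum_{n\ge1}\min(1,x^2/n^2)\le2x$ and $\E_\theta[N;N>2\bar n]\le2\Delta$, they sum to at most $3\kappa'+4\sqrt{\kappa'\delta}\,\bar n+4\kappa'\Delta$. The values $n<\bar m(\theta)$ contribute at most $\bar m(\theta)+1$. Altogether, the coefficient of $\bar n$ is
\[
(1-\delta)^{-1}+2d\delta/c_0+4\sqrt{\kappa'\delta}.
\]
Choose $\delta$ so that this is at most $1+\varepsilon$. This proves (b).

\emph{Reproduction.} We verify \eqref{pot}, that is, $\PP(N>n\mid S_n)\le\E[Y_n\mid S_n]$. First take a value $s=n\mu(\theta)$ at which $H_n<1$. Then $n\ge m(\theta)$ and $n-q(\theta)\ge\delta n\ge A(\theta)$. Apply \eqref{bridge} to the events $\{N>q(\theta)\}$ and $\{N>\lfloor n/2\rfloor\}$, and use \eqref{G}. For almost every such $s$,
\[
\PP(N>n\mid S_n=s)\le\min\{2\delta^{-d/2}\eta,\ 18RG_n(\theta)\}=\tfrac12\min\{\delta,\kappa\gamma G_n(\theta)\}.
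\]
By Lemma \ref{L5}, the right side is at most $\E[Y_n\mid S_n=s]$. We have shown that
\begin{equation}\label{site}
\PP(N>n\mid S_n)\le\E[Y_n\mid S_n]\quad\text{a.s. on }\{H_n<1\}.
\end{equation}

To remove the restriction, fix $n$ and let $\sigma$ be the last $k\le n$ with $H_k<1$, or $\sigma=0$ if there is none. For $k\ge1$, the event $\{\sigma=k\}$ is determined by $S_k,\ldots,S_n$, and on it $Y_n=Y_k$. The observations after time $k$ are independent of $\F_k$. Hence, on $\{\sigma=k\}$, \eqref{site} gives
\[
\PP(N>n\mid S_k,\ldots,S_n)\le\PP(N>k\mid S_k)\le\E[Y_k\mid S_k]=\E[Y_n\mid S_k,\ldots,S_n].
\]
It follows that $\PP(N>n,\sigma=k\mid S_n)\le\E[Y_n;\sigma=k\mid S_n]$. The same holds for $k=0$, since then $Y_n=1$. Summing over $k$ gives \eqref{pot}, and Lemma \ref{L2} proves (a).

For (c), let $Q$ be the kernel that reproduces $D$, and draw $D^\circ$ from $Q(N^\circ,S_{N^\circ};\cdot)$. Since $N^*=N^\circ$ when $U\ge\delta$,
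\[
(1-\delta)\PP_\theta(D^\circ\in\cdot)=\PP_\theta(D^*\in\cdot,\ U\ge\delta)\le\PP_\theta(D\in\cdot).\qedhere
\]
\end{proof}

By \eqref{cost}, $\E_\theta N^*\le(1+\varepsilon+2C)\E_\theta N+B(\theta)$ for every $N$. If a family of procedures has $\E_\theta N\to\infty$ and $N/\E_\theta N\to1$ in probability, then $\E_\theta|N-\E_\theta N|=o(\E_\theta N)$, and so $\limsup\E_\theta N^*/\E_\theta N\le1+\varepsilon$. Part (c) says that dropping the random number $U$ costs at most a factor $1+\varepsilon$ in the risk, for all nonnegative losses at once.

In practice one starts from a function $n^*$ rather than from a competing procedure. The next theorem shows that a single rule then serves for all competitors.

\begin{theorem}\label{T2}
Consider a smooth or lattice regular exponential family, and let $\varepsilon>0$. There are $\delta\in(0,1/2)$, $\rho>0$ and a random variable $W\ge1$, independent of the data and with $\E W\le1+\varepsilon$, all depending only on $\varepsilon$ and $d$, such that the following holds with $m$ from Lemma \ref{L5}. For every locally bounded Borel function $n^*:\Theta\to[1,\infty)$, the rule
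\begin{equation}\label{NW}
N_W=\inf\{n:\ n\ge m(\hth_n)\text{ and }n\ge Wn^*(\hth_n)\}
\end{equation}
reproduces every stopping time $N$ that satisfies
\begin{equation}\label{budget}
\E_\theta\big[\{(N/n^*(\theta)-1)^+\}^2\big]\le\rho\quad\text{for all }\theta\in\Theta.
\end{equation}
Moreover, for $0<r\le1/(2A(\theta))$,
\begin{equation}\label{costW}
\E_\theta N_W\le(1+\varepsilon)\sup_{\|y-\theta\|_\theta<r}n^*(y)+\bar m(\theta)+1+128d^2/r^2.
\end{equation}
\end{theorem}

\begin{proof}
Let $W=(1+\delta)/(1-\delta)$ if $U\ge\delta$, and $W=(5\kappa/U)^{2/3}$ otherwise. The second value exceeds the first. We have $\E W=1+\delta+3(5\kappa)^{2/3}\delta^{1/3}$, which is at most $1+\varepsilon$ for small $\delta$. Put $\rho=\eta\delta^2$.

If $N_W>n$, then $\|\hth_n-\theta\|_\theta\ge r$, or $n<\bar m(\theta)$, or $n$ is less than $W$ times the supremum in \eqref{costW}. Summing over $n$ and using \eqref{dev} gives \eqref{costW}. In particular, $N_W$ is finite.

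Let $N$ satisfy \eqref{budget}. Then $q(\theta)\le(1+\delta)n^*(\theta)$ by Chebyshev's inequality, and $\E_\theta N^2\le4n^*(\theta)^2$. By \eqref{G}, $G_n(\theta)\le5\{n^*(\theta)/n\}^{3/2}$ for $n\ge n^*(\theta)$. The two inequalities in \eqref{NW} therefore imply $n\ge\nu(\hth_n,U)$, so $N_W\ge N^*$. The proof of Theorem \ref{T1} establishes \eqref{pot} for $N^*$ for every $\delta\in(0,1/2)$. Hence \eqref{pot} also holds for $N_W$, and Lemma \ref{L2} applies.
\end{proof}

The last theorem shows that the form of Theorem \ref{T1} cannot be simplified, even if arbitrarily irregular functions $\nu$ are allowed. By part (a), the middle term in \eqref{cost} cannot be deleted when $\varepsilon$ is small.

\begin{theorem}\label{T3}
Consider a smooth regular exponential family with $d=1$, and fix $\theta_0\in\Theta$.
\begin{enumerate}
\item[(a)] Let $N_n=n$ if $\bar X_n\le\mu(\theta_0)$, and $N_n=5n$ otherwise. There is $c>1$ such that, for all large $n$, every plug-in rule $N^*$ that reproduces $N_n$ has $\E_\theta N^*\ge c\,\E_\theta N_n$ at $\theta=\theta_0$ or at $\theta=\theta_n=\theta_0+n^{-1/2}$.
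\item[(b)] If $N$ is independent of the data and $\PP(N>k)=k^{-2}$ for $k\ge1$, then no nonrandomized plug-in rule reproduces $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Otherwise, along a subsequence, there are reproducing plug-in rules with $\E_\theta N^*\le\E_\theta N_n+o(n)$ at both points. Let $\theta$ be either point, and let $(N',S')$ be the reproduced copy of $(N_n,S_{N_n})$. For $h=\pm n^{-1/2}$, put
\[
\Lambda_h=\exp\big[h(S_{N^*}-S')-(N^*-N')\{\psi(\theta+h)-\psi(\theta)\}\big].
\]
Changing measure to $\PP_{\theta+h}$ and using reproduction shows that $\E_\theta\Lambda_h=1$. By Wald's identity,
\[
\E_\theta[\Lambda_h-1-\log\Lambda_h]=(\E_\theta N^*-\E_\theta N_n)\KL(\theta,\theta+h)\le o(1).
\]
Thus $\Lambda_h\to1$ in probability. Multiplying $\Lambda_h$ by $\Lambda_{-h}$ gives $(N^*-N')/n\to0$ in probability. At both points, therefore,
\begin{equation}\label{close}
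\PP_\theta(N^*\le n/2)+\PP_\theta(2n<N^*\le4n)\to0,\qquad\PP_\theta(N^*\le2n)-\PP_\theta(N_n=n)\to0.
\end{equation}

Work under $\theta_0$. Fix $M>0$, let $\mathcal J=\{x:|x-\mu(\theta_0)|\le M/\sqrt n\}$, and put
\begin{align*}
a(u)&=\PP(n/2<N^*\le2n,\ \bar X_{N^*}\in\mathcal J\mid U=u),\\
a'(u)&=\PP(N^*>2n,\ \bar X_{2n}\in\mathcal J\mid U=u).
\end{align*}
By \eqref{llt} and a union bound over the times in $(n/2,2n]$, the set $\{x\in\mathcal J:\nu(\mu^{-1}(x),u)\le2n\}$ has Lebesgue measure at least $c'a(u)n^{-3/2}$ for a constant $c'>0$. Choose a subset of exactly this measure. Let $Z$ count the visits of $\bar X_k$ to it for $3n\le k\le4n$.

Condition on a value of $\bar X_{2n}$ in $\mathcal J$. By \eqref{llt}, $\E Z\ge c_Ma(u)$ for some $c_M>0$. Given a visit, the expected number of later visits is at most $A(\theta_0)+C\sum_{j\le n}(jn)^{-1/2}\le C'$. Hence $\E Z^2\le(1+2C')\E Z$, and $\PP(Z>0)\ge c_M'a(u)$ for some $c_M'>0$. A visit forces $N^*\le4n$. So
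\[
\PP(2n<N^*\le4n)\ge c_M'\,\E[a(U)a'(U)],
\]
and $\E[a(U)a'(U)]\to0$ by \eqref{close}.

Let $\pi(u)=\PP_{\theta_0}(N^*\le2n\mid U=u)$. By Kolmogorov's inequality and \eqref{close}, the nonnegative variables $\pi(U)-a(U)$ and $1-\pi(U)-a'(U)$ have means at most $C/M^2+o(1)$. As $M$ is arbitrary, $\E[\pi(U)(1-\pi(U))]\to0$. The events $\{N^*\le2n\}$ and $\{\pi(U)>1/2\}$ therefore differ by an event in $\F_{2n}$ whose probability tends to zero under $\theta_0$. By \eqref{cs}, it also tends to zero under $\theta_n$. With \eqref{close}, this gives $\PP_{\theta_0}(N_n=n)-\PP_{\theta_n}(N_n=n)\to0$. But these two probabilities tend to $1/2$ and $\Phi(-I(\theta_0)^{1/2})$, a contradiction.

(b) We first show that every nonrandomized plug-in rule has $\E_\theta N^{*2}<\infty$ for some $\theta$. If all the sets $\{x:\nu(\mu^{-1}(x))\le k\}$ are Lebesgue null, then $N^*$ is bounded, because it is finite and $S_n$ has a density for large $n$. Otherwise let $\mu(\theta)$ be a density point of one such set $\mathcal S$. Put $Z_i=2^{-i}(S_{4^i}-4^i\mu(\theta))$. Then $Z_{i+1}=Z_i/2+\xi_i$, where $\xi_i$ is independent of the past and, for large $i$, has density and moments bounded uniformly in $i$. For large $i$ and all $z$,
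\[
\E_\theta\big[1+Z_{i+1}^6;\ \bar X_{4^{i+1}}\notin\mathcal S\ \big|\ Z_i=z\big]\le(1+z^6)/32.
\]
For large $|z|$ this holds because $2^{-6}<1/32$. For bounded $z$ it holds because the probability of missing $\mathcal S$ tends to zero uniformly. Iterating gives $\PP_\theta(N^*>4^i)=O(32^{-i})$, and hence $\E_\theta N^{*2}<\infty$.

Suppose that $N^*$ reproduces $N$, and fix $\theta'\ne\theta$. Let $\Lambda^*$ and $\Lambda'$ be the likelihood ratios of $\theta'$ to $\theta$ for $(N^*,S_{N^*})$ and for the reproduced copy of $(N,S_N)$. Then $\Lambda'$ is a conditional expectation of $\Lambda^*$. The function $F(x)=\{(-\log x)^+\}^2$ is convex. Jensen's inequality, applied to this conditional expectation and then conditionally on $N$, gives
\[
\E_\theta F(\Lambda^*)\ge\E_\theta F(\Lambda')\ge\KL(\theta,\theta')^2\,\E N^2=\infty.
\]
But the left side is finite, by Wald's second identity and $\E_\theta N^{*2}<\infty$.
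\end{proof}

\section{Illustrations}\label{S:ill}

We return to a gamma population with known shape $\alpha$ and unknown scale $\beta$, for which $\hat\beta_n=\bar X_n/\alpha$. Write $\sigma_g^2(\beta)=\{\beta g'(\beta)\}^2/\alpha$. The target sample size $\sigma_g^2(\beta)/b$ of Hu et al.\ (2023) is also Wolfowitz's (1947) lower bound for regular unbiased procedures with variance at most $b$. The following corollary transfers the exact guarantee of the Birnbaum--Healy two-stage method to a plug-in rule.

\begin{corollary}\label{C1}
Let $v>0$ be a function such that $\log v$ is Lipschitz in $\log\beta$. Suppose that for all large $n$ there is an unbiased estimator $T_n$ of $g(\beta)$, based on $n$ observations, with $n\V_\beta T_n\le v(\beta)$ for all $\beta$. For every $\varepsilon>0$ there are constants $m,C$ and a multiplier $W\ge1$ with $\E W\le1+\varepsilon$ such that, for every $b>0$, the rule
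\begin{equation}\label{gam}
N=\inf\big\{n:\ n\ge W\{m+v(\hat\beta_n)/b\}\big\}
\end{equation}
admits an estimator $T=T(N,\hat\beta_N)$ with
\[
\E_\beta T=g(\beta),\qquad\V_\beta T\le b,\qquad\E_\beta N\le(1+\varepsilon)v(\beta)/b+C\qquad\text{for all }\beta>0.
\]
\end{corollary}

\begin{proof}
Choose $\varepsilon'>0$ with $(1+\varepsilon')^3\le1+\varepsilon$, and apply Theorem \ref{T2} with $\varepsilon'$. The law of $\hat\beta_j/\beta$ is free of $\beta$. By the Lipschitz condition, $\zeta_j=v(\hat\beta_j)/v(\beta)$ and $1/\zeta_j$ tend to one in $L^2$, uniformly in $\beta$.

Take $j$ observations, then $j+\lceil(1+\varepsilon')v(\hat\beta_j)/b\rceil$ further ones, and apply the unbiased estimator to the second sample. For large $j$, the result is unbiased and has variance at most $b\,\E[1/\zeta_j]/(1+\varepsilon')\le b$. Let $m$ exceed both $2j+1$ and the constant pilot size in Theorem \ref{T2}, and put $n^*=(1+\varepsilon')(m+v/b)$. The total size of the two samples is at most $n^*(\beta)\max(1,\zeta_j)$. So \eqref{budget} holds for a large $j$ that does not depend on $b$.

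Absorbing the factor $1+\varepsilon'$ into $W$ turns \eqref{NW} into \eqref{gam}. Let $T$ be the conditional mean of the reproduced estimator given $(N,S_N)$. It is unbiased and has no larger variance. The bound on $\E_\beta N$ is \eqref{costW}, with $r$ so small that $v$ varies by a factor of at most $1+\varepsilon'$ over the ball.
\end{proof}

\subsection{Illustration 1: the gamma mean, variance and rate}

These three targets have the form $g(\beta)=a\beta^p$, with $p=1,2,-1$. For any $p\ne0$ and large $n$, the estimator $T_n=aS_n^p\,\Gamma(n\alpha)/\Gamma(n\alpha+p)$ is unbiased, and
\[
\frac{n\V_\beta T_n}{\sigma_g^2(\beta)}=\frac{n\alpha}{p^2}\left\{\frac{\Gamma(n\alpha)\Gamma(n\alpha+2p)}{\Gamma(n\alpha+p)^2}-1\right\}\to1.
\]
This ratio is free of $\beta$, so Corollary \ref{C1} applies with $v=(1+\varepsilon)\sigma_g^2$. We obtain an exactly unbiased estimator with variance at most $b$, and $\E_\beta N\le(1+\varepsilon)^2\sigma_g^2(\beta)/b+C$ for all $\beta$ and $b$.

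\subsection{Illustration 2: the survival probability}\label{S:surv}

Let $g(\beta)=\PP_\beta(X_1>c)$. With $t=c/\beta$, we have $\beta g'(\beta)=t^\alpha e^{-t}/\Gamma(\alpha)$.

Here the unmodified recipe fails. Fix a pilot size $m$, and stop at the first $n\ge m$ with $n\ge\sigma_g^2(\hat\beta_n)/b$. For small $b$, this rule stops at time $m$ on the event $\{\hat\beta_m\le c/\log(1/b)\}$, whose probability is of order $\{\log(1/b)\}^{-m\alpha}$. On that event $g(\hat\beta_N)$ tends to zero, while its mean tends to $g(\beta)>0$ by bounded convergence. Hence $\V_\beta[g(\hat\beta_N)]/b\to\infty$ as $b\to0$. The expansion $b+O(b^{3/2})$ in Theorem 2.2 of Hu et al.\ (2023) therefore needs further assumptions.

To apply Corollary \ref{C1}, take $T_n=\PP(X_1>c\mid S_n)=g_n(\hat\beta_n)$. Since $X_1/S_n$ has a beta distribution,
\[
\beta g_n'(\beta)=\frac{\Gamma(n\alpha)}{\Gamma(\alpha)\Gamma(n\alpha-\alpha)(n\alpha)^\alpha}\,t^\alpha\Big\{\Big(1-\frac t{n\alpha}\Big)^+\Big\}^{n\alpha-\alpha-1}\to\beta g'(\beta)
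\]
uniformly in $\beta$. With $\zeta=\log(\hat\beta_n/\beta)$, it follows that $|T_n-g_n(\beta)|\le\{\beta g'(\beta)+o(1)\}|\zeta|+C\zeta^2$, uniformly in $\beta$. As $n\E\zeta^2\to1/\alpha$ and $n\E\zeta^4\to0$, we get $n\V_\beta T_n\le\sigma_g^2(\beta)+\varepsilon$ for all $\beta$ and all large $n$. So Corollary \ref{C1} applies with $v=\sigma_g^2+\varepsilon$.

\subsection{Illustration 3: several targets from one sample}

Hu et al.\ (2023) observe that their four sample size functions are not ordered, and they run a separate procedure for each. Let $v_1,\ldots,v_4$ be the four functions used above, and let $b_1,\ldots,b_4>0$. Take $m$ large enough for all four, and replace $v/b$ in \eqref{gam} by $\max_iv_i/b_i$. Each of the four two-stage procedures satisfies \eqref{budget} for this larger budget. One sample therefore yields four exactly unbiased estimators, with variances at most $b_1,\ldots,b_4$ for all $\beta$. By \eqref{costW}, its expected size is at most $(1+\varepsilon)\max_iv_i(\beta)/b_i+C$.

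\subsection{Illustration 4: a normal mean}

Consider normal observations with unknown mean $\xi$ and unknown variance $\omega^2$. Fix $z>0$, and let $s_j^2$ be the variance of a pilot sample of size $j$. Stein's (1945) procedure uses at most $j+1+s_j^2/z$ observations, and it gives an estimator $T$ for which $(T-\xi)/\sqrt z$ has exactly Student's law with $j-1$ degrees of freedom. It satisfies \eqref{budget} with $n^*=j+1+\omega^2/z$ as soon as $2/(j-1)\le\rho$. By Theorem \ref{T2}, the Chow--Robbins type rule
\[
\inf\big\{n\ge m:\ n\ge W(j+1+\hat\omega_n^2/z)\big\}
\]
supports a randomized estimator with the same exact error law. It thus gives fixed-width intervals with exactly the nominal coverage, and tests whose power does not depend on $\omega$.

\section{Conclusions}\label{S:conc}

In smooth or lattice regular exponential families, a plug-in rule with one preliminary random number can reproduce any almost surely terminating sequential procedure exactly. Up to an additive term, the price is at most a constant factor in expected sample size. The factor is close to one for procedures with concentrated sample size, and it cannot be close to one in general.

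This has two consequences. First, the design can be separated from the inference. Once a budget $n^*$ is fixed, the rule \eqref{NW} is adequate for every target, loss function and exactness requirement that some procedure satisfying \eqref{budget} can meet. Second, lower bounds on expected sample size need only be proved for plug-in rules. They then extend to all procedures through \eqref{cost}.

The results also have limits. The constants are large and have not been optimized. The reproduced decision is given by a conditional law, which in general has no closed form and is not the MLE. Finally, \eqref{cost} is a first-order statement. We have not determined which procedures can be reproduced by a plug-in rule with only a bounded number of additional observations on average.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anscombe, F. J. (1953). Sequential estimation. \emph{J. Roy. Statist. Soc. B} 15, 1--29.

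Bahadur, R. R. (1954). Sufficiency and statistical decision functions. \emph{Ann. Math. Statist.} 25, 423--462.

Bickel, P. J. and Yahav, J. A. (1967). Asymptotically pointwise optimal procedures in sequential analysis. \emph{Proc. Fifth Berkeley Symp.} 1, 401--413.

Birnbaum, A. and Healy, W. C. (1960). Estimates with prescribed variance based on two-stage sampling. \emph{Ann. Math. Statist.} 31, 662--676.

Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Ann. Math. Statist.} 24, 265--272.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 19--42.

Chen, L. and Li, J. (2015). On the optimal sample complexity for best arm identification. arXiv:1511.03774.

Chow, Y. S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \emph{Ann. Math. Statist.} 36, 457--462.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.} 35, 36--72.

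Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.

Greenshtein, E. (1996). Comparison of sequential experiments. \emph{Ann. Statist.} 24, 436--448.

Greenshtein, E. and Torgersen, E. (1997). Statistical information and expected number of observations for sequential experiments. \emph{J. Statist. Plann. Inference} 59, 229--240.

Hu, J., Alanazi, I. and Wang, Z. (2023). Estimating a function of the scale parameter in a gamma distribution with bounded variance. arXiv:2310.18858.

Li, Z. and Liu, T. (2026). Ranking experiments under sequential sampling. arXiv:2608.19897.

Narayanan, S., Rozho\v{n}, V., T\v{e}tek, J. and Thorup, M. (2024). Instance-optimality in I/O-efficient sampling and sequential estimation. arXiv:2410.14643.

Robbins, H. (1959). Sequential estimation of the mean of a normal population. In \emph{Probability and Statistics: The Harald Cram\'er Volume}, 235--245.

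Rost, H. (1971). The stopping distributions of a Markov process. \emph{Invent. Math.} 14, 1--16.

Schwarz, G. (1962). Asymptotic shapes of Bayes sequential testing regions. \emph{Ann. Math. Statist.} 33, 224--236.

Simons, G. (1968). On the cost of not knowing the variance when making a fixed-width confidence interval for the mean. \emph{Ann. Math. Statist.} 39, 1946--1952.

Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Ann. Math. Statist.} 16, 243--258.

Tahir, M. (1994). Asymptotically optimal sequential point estimation of the mean of an exponential family. \emph{Statist. Sinica} 4, 353--360.

Vardi, Y. (1979). Asymptotic optimality of certain sequential estimators. \emph{Ann. Statist.} 7, 1034--1039.

Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. \emph{Ann. Math. Statist.} 18, 215--230.

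Woodroofe, M. (1977). Second order approximations for sequential point and interval estimation. \emph{Ann. Statist.} 5, 984--995.

Woodroofe, M. (1985). Asymptotic local minimaxity in sequential point estimation. \emph{Ann. Statist.} 13, 676--688.

\endgroup

\end{document}
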